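# Right Values, Wrong Policies: Solutions of the Model-Free Bayesian Bellman Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

A model-free Bayesian agent learns from scalar bootstrapped targets, which it computes from its own $Q$-function. Each solution of its Bellman equation therefore determines which evidence the agent uses. We ask what can be guaranteed for *every* solution. In MDPs of bounded bias span, we prove that every solution has a nearly Bayes-optimal value. With effective horizon $H$ and transition kernels spanning $d$ dimensions, the error is $\tilde O(d\sqrt H)$ for any prior, and this rate is tight. The greedy policy of an exact solution can nevertheless lose order $H$. We determine the worst-case coefficient of $H$ exactly, for every prior. It vanishes if and only if the optimal average reward is known in advance. For an atomless prior, the agent can be held to the lowest optimal average reward it considers possible. Finally, we show that an optimistic tilt of the prior makes the greedy policy of every solution asymptotically Bayes-optimal.

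## 1 Introduction

Bayesian reinforcement learning (RL) treats exploration as planning over beliefs (Duff, 2002). These beliefs usually concern a high-dimensional transition model. Fellows et al. (2024) proposed a model-free formulation, implemented by their Bayesian exploration network (BEN), in which the likelihood models only the scalar target $b_t=r_t+\gamma\max_aQ(h_{t+1},a)$. The posterior mean of the target defines a predictive Bellman operator $B^+$, and the agent seeks a solution of $Q=B^+[Q]$.

This equation is circular. The posterior determines $Q$, while $Q$ determines which outcomes the posterior can tell apart. Two outcomes with the same target produce the same update, however different their evidence. Fellows et al. (2024, Theorem 3.2) state that $B^+$ equals the Bayes-optimal Bellman operator. Their proof identifies the posterior built from the target likelihoods with the posterior given the whole history, and the two can differ. Without that identity it is unclear whether a solution is of any use, since it may discard whichever observations matter most.

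We ask three questions about the whole solution set: I) How wrong can the value of a solution be? II) How much can its greedy policy lose? III) Can the loss be prevented without controlling which solution is found?

The first two questions have opposite answers. The value is always correct to leading order (Theorem 3.1). The policy can lose a constant amount per timestep, and we give the exact worst case as a function of the prior (Theorem 3.4). The loss comes entirely from pessimism about the optimal average reward, so an optimistic prior removes it (Theorem 4.1). None of these results assumes that the targets are a sufficient statistic.

## 2 Preliminaries

### 2.1 Contextual RL

The state space $\mathcal S$ and hypothesis space $\Phi$ are standard Borel, the action set is finite, and the initial state $s_0$ is fixed. Under $\phi\in\Phi$, action $a$ in state $s$ yields an outcome $x=(r,s')\in[0,1]\times\mathcal S$ with law $P_\phi(s,a)$. These laws have jointly measurable densities $f_\phi$ with respect to a probability kernel $m(s,a)$. A history $h$ is a finite sequence of transitions from a fixed set of full $m$-measure. In finite examples, this set consists of the transitions possible under some hypothesis.

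Let $\gamma$ be the discount factor, $H=1/(1-\gamma)\ge2$, and $\mu$ the prior. A history-dependent policy $\pi$ has expected discounted return $J^\pi(\phi)$. We write
$$J^\pi_{\rm Bayes}=\int J^\pi(\phi)\,\mu(d\phi),\qquad J^\star_{\rm Bayes}=\sup_\pi J^\pi_{\rm Bayes},\qquad \mathrm{Gap}(\pi)=J^\star_{\rm Bayes}-J^\pi_{\rm Bayes}.$$
Throughout, we assume that mistakes can be undone at bounded cost.

**Assumption 2.1.** For each $\phi$ there are a *gain* $\rho_\phi\in[0,1]$, measurable in $\phi$, and a measurable *bias* $u_\phi:\mathcal S\to[0,D]$ such that
$$\rho_\phi+u_\phi(s)=\max_a\mathbb E_{P_\phi(s,a)}[r+u_\phi(s')].\tag{1}$$

The gain is the optimal average reward. The assumption holds, for example, for finite communicating MDPs of diameter at most $D$. We put $L=D+1$, and write $\bar\rho(\nu)=\int\rho_\phi\,\nu(d\phi)$ for a belief $\nu$.

We use two measures of the size of $\Phi$. Let $\|\phi-\psi\|=\sup_{s,a}\mathrm{TV}(P_\phi(s,a),P_\psi(s,a))$, and let $N(\delta)$ be the least size of a measurable partition of $\Phi$ into cells of diameter at most $\delta$. Let $d\le\infty$ be the dimension of the linear span of the kernels $P_\phi$. Both are at most $|\Phi|$. Lipschitz parametrisations over bounded Euclidean sets have $N(\delta)$ polynomial in $1/\delta$, as do all classes with $d<\infty$.

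### 2.2 Model-Free Bayesian RL

Let $Q$ be a bounded measurable function of histories and actions, and let $V(h)=\max_aQ(h,a)$. At $(h,a)$, where $h$ ends in state $s$, the bootstrap function is
$$\beta(x)=r+\gamma V(h,a,x).$$
We give the agent the exact likelihood of its target. That is, $\bar f_\phi(b\mid h,a)$ is a jointly measurable density of the law of $\beta$ under $P_\phi(s,a)$ with respect to its law under $m(s,a)$. As in Fellows et al. (2024, Section 3.1), the *Bellman posterior* starts from $\nu_{s_0}=\mu$ and evolves by
$$\nu_{(h,a,x)}(d\phi)\propto\bar f_\phi(\beta(x)\mid h,a)\,\nu_h(d\phi).$$
It is left unchanged if the normaliser is zero or infinite. The predictive Bellman operator is
$$B^+[Q](h,a)=\int\mathbb E_{P_\phi(s,a)}[\beta(x)]\,\nu_h(d\phi).$$

**Definition 2.2.** $Q$ is an *$\epsilon$-solution* if $|Q-B^+[Q]|\le\epsilon$ everywhere, and an *exact solution* if $\epsilon=0$. A *greedy policy* only takes actions that maximise $Q(h,\cdot)$.

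With finitely many outcomes, $\epsilon$-solutions exist for every $\epsilon>0$. It suffices to add to the Bayes-optimal $Q$-function a $[0,\epsilon]$-valued function of the history that breaks all ties between targets. Our concern is the worst solution, since minimising the Bellman error gives no reason to prefer one solution to another.

### 2.3 Related Work

Fellows et al. (2021) showed that bootstrapping methods infer a posterior over Bellman operators, and Fellows et al. (2024) introduced the equation studied here. Guo et al. (2025) criticise target-based likelihoods for depending on a changing value estimate, and propose a different likelihood. The Bellman posterior uses a partial likelihood in the sense of Cox (1975). Its circularity resembles that of a rational expectations equilibrium, with targets in the role of prices (Radner, 1979). Our negative examples are relatives of confounded learning (McLennan, 1984; Smith and Sørensen, 2000).

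The closest positive results are regret bounds for value-targeted regression (Ayoub et al., 2020; Wu et al., 2022) and for model-free posterior sampling (Dann et al., 2021). Those algorithms choose their own targets and explore by design. Here an arbitrary solution dictates the targets, and the policy is greedy. We know of no earlier guarantee for such solutions that allows for the loss of information.

Two ingredients come from elsewhere. Biasing a model estimate towards high gain is due to Kumar and Becker (1982), and also underlies feel-good Thompson sampling (Zhang, 2022). Extremising a posterior mean conditional on one true state is a one-shot problem studied by Doval and Smolin (2024), building on Rayo and Segal (2010). We show that this problem gives the exact long-run loss of model-free Bayesian RL.

## 3 Analysis of the Solution Set

*All proofs are in Appendix A.*

For a sufficiently large absolute constant $c_0$, define
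$$R=\epsilon H+c_0L\min\Big\{d\sqrt H\log H,\ \inf_{\delta>0}\Big(\delta H+\sqrt{N(\delta)H\log H}\Big)\Big\},\qquad\Lambda=1+\log N(H^{-2}).$$
Neither quantity depends on the prior. If $\epsilon=0$ and $N(\delta)=O(\delta^{-p})$, then $R=\tilde O(H^{(p+1)/(p+2)})$ and $\Lambda=O(\log H)$, so $R\Lambda=o(H)$.

### 3.1 Every Solution Has Nearly the Right Value

**Theorem 3.1.** *Every $\epsilon$-solution satisfies $|V(h)-H\bar\rho(\nu_h)|\le R$ at every history $h$. Moreover,*
$$|V(s_0)-J^\star_{\rm Bayes}|\le2R.$$

This answers Question I. The proof rests on the fact that the equation constrains only the law of the target. We may draw the target from the true hypothesis and then draw the rest of the outcome from any candidate hypothesis, and the equation still holds. We call this *splicing*. In the spliced process, a candidate either delivers the reward it predicts or is refuted by the targets. Optimistic candidates then bound $V$ from below, and pessimistic candidates bound it from above.

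The dependence on $d$ and $H$ is tight up to the logarithm.

**Proposition 3.2.** *Let $n\ge1$ and $H\ge n^2/4$. There is a finite problem with $d\le n+1$, $D=0$ and constant gain in which, for every $\epsilon>0$, some $\epsilon$-solution and all its greedy policies satisfy*
$$\mathrm{Gap}(\pi)=J^\star_{\rm Bayes}-V(s_0)\ge n\sqrt H/16-n.$$

### 3.2 The Price of Bootstrapping

For an ordinary Bellman equation, the greedy policy earns the value of the solution. Here it need not.

Suppose the gain is $0$ or $1$ with equal probability. The agent starts in a job paying $1/2$ per step and can leave, for one unpaid step, to earn its gain forever. If the gain is $0$, the job ends after one step. If it is $1$, the job can be kept indefinitely. Assign value $H/2$ both to keeping the job and to having just lost it. The two outcomes then have the same target, so the belief never moves during the job, and the equation holds exactly. Staying is strictly greedy. The agent stays forever precisely when it should leave, and loses about $H/4$.

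We now give the worst case for a general prior.

**Definition 3.3.** With the conventions $0/0=0$ and $z/0=\infty$ for $z>0$, let
$$\mathrm{loss}(\phi)=\inf_{\tau\ge0}\left\{\tau^2+\frac1{\mu\{\phi\}}\int\Big(\sqrt{(\rho_\phi-\rho_\psi)_+}-\tau\Big)_+^2\,\mu(d\psi)\right\}.$$
The *price of bootstrapping* is $\mathcal P=\int\mathrm{loss}(\phi)\,\mu(d\phi)$.

Three facts follow directly from the definition.

- For two hypotheses with prior $(p,1-p)$, we have $\mathcal P=p(1-p)|\rho_1-\rho_0|$.
- For an atomless prior, $\mathcal P=\bar\rho(\mu)-\operatorname{ess\,inf}\rho$.
- $\mathcal P=0$ if and only if $\rho$ is $\mu$-almost surely constant.

**Theorem 3.4.** *(a) Every greedy policy of every $\epsilon$-solution satisfies*
$$\mathrm{Gap}(\pi)\le\Big(\sqrt{H\mathcal P}+\sqrt{50R\Lambda}\Big)^2.$$

*(b) Fix any prior $\mu$, any measurable $\rho:\Phi\to[0,1]$ and any $\alpha>0$. There is a problem with these gains, finitely many outcomes, two actions and $D=4$ with the following property. For every $H$ it has an exact solution all of whose greedy policies satisfy*
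$$\mathrm{Gap}(\pi)\ge H(\mathcal P-\alpha)-3.$$
*If $\Phi$ is finite, we may take $\alpha=0$.*

Together, the two parts answer Question II.

**Corollary 3.5.** *Fix $\mu$ and $\rho$. Over all problems with this prior, these gains and polynomial $N(\delta)$,*
$$\sup_{\rm problems}\ \limsup_{H\to\infty}\ \sup_{Q,\pi}\ \frac{\mathrm{Gap}(\pi)}H=\mathcal P,$$
*where $Q$ ranges over exact solutions and $\pi$ over their greedy policies. If the gain is constant, every such policy has $\mathrm{Gap}(\pi)=\tilde O(Ld^2\sqrt H)$.*

For finite $\Phi$, the proof shows that $\rho_\phi-\mathrm{loss}(\phi)$ is the lowest expected posterior mean gain, given $\phi$, that any statistical experiment can produce. One experiment cannot generally attain such extremes for all true states at once (Doval and Smolin, 2024). A solution of $Q=B^+[Q]$ can, because $Q$ remembers observations that the posterior discarded. It can use them to select a different experiment for each truth.

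In the tiger problem used to evaluate BEN, both hypotheses have the same gain. Benchmarks with constant gain have $\mathcal P=0$, so they cannot expose a loss of order $H$.

## 4 Optimistic Priors

The proof of Theorem 3.4 bounds regret by the amount by which the Bellman posterior underestimates the gain. This suggests solving the same equation from the tilted prior
$$\mu_\lambda(d\phi)\propto e^{\lambda\rho_\phi}\mu(d\phi).$$
We continue to measure $\mathrm{Gap}$ under the original prior $\mu$.

**Theorem 4.1.** *For $\lambda>0$, every greedy policy of every $\epsilon$-solution for $\mu_\lambda$ satisfies*
$$\mathrm{Gap}(\pi)\le2H\Lambda/\lambda+50R(\Lambda+\lambda).$$
*Taking $\lambda=\sqrt{H\Lambda/R}$ gives $\mathrm{Gap}(\pi)=O(\sqrt{HR\Lambda})$. If $|\Phi|=K$ and distinct gains differ by at least $g\in(0,1]$, then $\lambda=\log(KH)/g$ gives $\mathrm{Gap}(\pi)=O(R\log(KH)/g)$.*

This answers Question III. For exact solutions, the two rates are $\tilde O(d\sqrt L\,H^{3/4})$ and $\tilde O(L\sqrt{KH}/g)$. The agent may still discard evidence, but it no longer pays a constant amount per step for doing so.

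## 5 Examples

Theorem 3.4(b) builds one bad solution of a problem whose rewards are matched to the prior. Two examples show that neither feature is needed for a loss of order $H$. In both, $\top$ is an absorbing state paying independent Bernoulli$(\rho_\phi)$ rewards.

**Every exact solution can be bad.** Let $\phi=(\phi_1,\phi_2)$ be two fair bits, with $\rho_\phi=\mathbf 1\{\phi_1=\phi_2\}$. The states are $1$, $2$ and $\top$, and $s_0=1$. In state $k$, *stay* pays $1/2$ and leads to state $3-k$ if $\phi_k=1$, and to $\top$ otherwise. *Leave* pays $\phi_1\phi_2$ and leads to $\top$.

**Proposition 5.1.** *For every $H$ this problem has an exact solution. Every exact solution has $|V(s_0)-J^\star_{\rm Bayes}|\le1$, and all its greedy policies have $\mathrm{Gap}(\pi)\ge H/8-1/2$.*

In particular, $B^+$ is not the Bayes-optimal Bellman operator.

**The rewards need not match the prior.** Let $\phi\in\{0,1\}$ have any prior of full support, and let $\rho_0<v<\rho_1$. The initial state pays $0$ and leads to a state $y\sim\mathcal N(\phi,1)$. There, *stay* pays $v$ and remains at $y$ if $\phi=1$, but leads to $\top$ if $\phi=0$. *Leave* pays $0$ and leads to $\top$.

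**Proposition 5.2.** *For every choice of these parameters there is $c>0$ such that, for all large $H$, some exact solution has $\mathrm{Gap}(\pi)\ge cH-3$ for all its greedy policies.*

## 6 Conclusions

Solving the model-free Bayesian Bellman equation determines the Bayes-optimal value to leading order. It determines the return of the greedy policy only up to the price $\mathcal P$ per step, and an optimistic prior removes that price.

Our guarantees assume exact target likelihoods and a uniformly small Bellman error, so they do not cover the partial optimisation used to train BEN. We do not claim that exact solutions always exist. We also leave open whether the exponent $3/4$ for tilted priors can be improved.

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Awerbuch, B. and Kleinberg, R. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.

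Ayoub, A., Jia, Z., Szepesvári, C., Wang, M., and Yang, L. Model-based reinforcement learning with value-targeted regression. *ICML*, 2020.

Azar, M. G., Lazaric, A., and Brunskill, E. Regret bounds for reinforcement learning with policy advice. *ECML PKDD*, 2013.

Cox, D. R. Partial likelihood. *Biometrika*, 1975.

Dann, C., Mohri, M., Zhang, T., and Zimmert, J. A provably efficient model-free posterior sampling method for episodic reinforcement learning. *NeurIPS*, 2021.

Doval, L. and Smolin, A. Persuasion and welfare. *Journal of Political Economy*, 2024. arXiv:2109.03061.

Duff, M. *Optimal Learning: Computational Procedures for Bayes-Adaptive Markov Decision Processes*. PhD thesis, University of Massachusetts Amherst, 2002.

Fellows, M., Hartikainen, K., and Whiteson, S. Bayesian Bellman operators. *NeurIPS*, 2021.

Fellows, M., Kaplowitz, B., Schroeder de Witt, C., and Whiteson, S. Bayesian exploration networks. *ICML*, 2024. arXiv:2308.13049.

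Guo, J., Ho, C. W., and Singh, S. S. Bayesian learning of the optimal action-value function in a Markov decision process. arXiv:2505.01859, 2025.

Kumar, P. R. and Becker, A. A new family of optimal adaptive controllers for Markov chains. *IEEE Transactions on Automatic Control*, 1982.

Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.

McLennan, A. Price dispersion and incomplete learning in the long run. *Journal of Economic Dynamics and Control*, 1984.

Radner, R. Rational expectations equilibrium: generic existence and the information revealed by prices. *Econometrica*, 1979.

Rayo, L. and Segal, I. Optimal information disclosure. *Journal of Political Economy*, 2010.

Smith, L. and Sørensen, P. Pathological outcomes of observational learning. *Econometrica*, 2000.

Wang, Z., Zhou, D., Lui, J., and Sun, W. Model-based RL as a minimalist approach to horizon-free and second-order bounds. *ICLR*, 2025.

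Wu, Y., Zhou, D., and Gu, Q. Nearly minimax optimal regret for learning infinite-horizon average-reward MDPs with linear function approximation. *AISTATS*, 2022.

Zhang, T. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*, 2022.

## A Proofs

We first record three elementary facts. For a bounded sequence $(z_t)$,
$$\sum_{t\ge0}\gamma^tz_t=\sum_{n\ge1}(1-\gamma)\gamma^{n-1}\sum_{t<n}z_t,\tag{2}$$
and the weights on the right form a probability distribution with mean $H$.

Telescoping (1) shows that every policy earns at most $n\rho_\phi+D$ in $n$ steps, in expectation. By (2),
$$J^\star_{\rm Bayes}\le H\bar\rho(\mu)+D.\tag{3}$$

Call an action *$\phi$-optimal* if it attains the maximum in (1). Since $r+u_\phi(s')\in[0,L]$, taking $\phi$-optimal actions under $\psi$ earns at least $n(\rho_\phi-L\|\phi-\psi\|)-D$. Letting $n\to\infty$ and using symmetry,
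$$|\rho_\phi-\rho_\psi|\le L\|\phi-\psi\|.\tag{4}$$

We take $c_0$ large enough that $R\ge L\sqrt H$.

### A.1 Splicing

Fix $(h,a)$ and suppress it from the notation. Then $\bar f_\psi(\beta)=\mathbb E_m[f_\psi\mid\beta]$. Let $k_\psi=f_\psi/\bar f_\psi(\beta)$ where the denominator is positive, and $k_\psi=1$ elsewhere. Thus $\mathbb E_m[k_\psi\mid\beta]=1$ and $\bar f_\psi(\beta)k_\psi=f_\psi$ almost everywhere. Define the spliced law
$$P_{\phi|\psi}(dx)=\bar f_\phi(\beta(x))\,k_\psi(x)\,m(dx).$$
It is a probability measure with three properties.

- **(S1)** The target $\beta$ has the same law under $P_{\phi|\psi}$ as under $P_\phi$. This follows by conditioning on $\beta$.
- **(S2)** $P_{\psi|\psi}=P_\psi$, and $\mathrm{TV}(P_{\phi|\psi},P_\psi)=\frac12\mathbb E_m|\bar f_\phi(\beta)-\bar f_\psi(\beta)|\le\|\phi-\psi\|$.
- **(S3)** If $P_\phi=\sum_j\theta_jP_{\phi_j}$, then $P_{\phi|\psi}=\sum_j\theta_jP_{\phi_j|\psi}$, by linearity of conditional expectation.

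A *spliced process* starts at a history $h_0=h$ and draws $\phi\sim\nu_h$. At each time $t$ it chooses a candidate $\psi_t$ and an action $a_t$ as measurable functions of $h_t$, and then draws $x_t\sim P_{\phi|\psi_t}$.

**Lemma A.1.** *Let $Q$ be an $\epsilon$-solution. Every spliced process satisfies $V(h)\ge\mathbb E\sum_t\gamma^tr_t-\epsilon H$. If its actions are greedy, then also $V(h)\le\mathbb E\sum_t\gamma^tr_t+\epsilon H$.*

*Proof.* The joint law of $(\phi,x_0,\dots,x_{t-1})$ is
$$\nu_h(d\phi)\prod_{i<t}\bar f_\phi(b_i\mid h_i,a_i)\,k_{\psi_i}(x_i\mid h_i,a_i)\,m(dx_i\mid s_i,a_i).$$
The factors $k_{\psi_i}$ do not involve $\phi$, so the conditional law of $\phi$ given $h_t$ is $\nu_{h_t}$. By (S1),
$$\mathbb E[r_t+\gamma V(h_{t+1})\mid h_t]=B^+[Q](h_t,a_t).$$
The right side is at most $V(h_t)+\epsilon$. It is at least $V(h_t)-\epsilon$ when $a_t$ is greedy. Multiply by $\gamma^t$ and sum, using that $V$ is bounded. ∎

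### A.2 Proof of Theorem 3.1

Fix $h$ and a sign $\sigma\in\{+1,-1\}$. For $\sigma=+1$ we take $\psi_t$-optimal actions, and for $\sigma=-1$ we take greedy actions. By Lemma A.1, the first claim follows if we can choose the candidates so that, for every $\phi$,
$$\mathbb E\Big[\sum_t\gamma^t\sigma(\rho_\phi-r_t)\,\Big|\,\phi\Big]\le R-\epsilon H.\tag{5}$$
From now on we condition on $\phi$, and $\mathbb E_t$ also conditions on $h_t$.

Let $T=\lceil H\log H\rceil$, so that the times $t\ge T$ contribute at most $\gamma^TH\le1$. By (2) and Jensen's inequality, a bound $A_0+A_1\sqrt n+A_2n$ on the expected undiscounted $n$-step sums, for all $n\le T$, bounds the left side of (5) by $A_0+A_1\sqrt H+A_2H+1$.

Define a response, its prediction under the candidate, and the signed error:
$$y_t=r_t+u_{\psi_t}(s_{t+1})\in[0,L],\qquad\hat y_t=\mathbb E_{P_{\psi_t}(s_t,a_t)}[r+u_{\psi_t}(s')],\qquad e_t=\sigma(\hat y_t-y_t).$$
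By (1), $\hat y_t\le\rho_{\psi_t}+u_{\psi_t}(s_t)$, with equality when $\sigma=+1$. For either sign it follows that
$$\sigma(\rho_{\psi_t}-r_t)\le e_t+\sigma\big(u_{\psi_t}(s_{t+1})-u_{\psi_t}(s_t)\big).$$
The last term telescopes during a phase in which the candidate is fixed. Therefore
$$\sum_{t<n}\sigma(\rho_\phi-r_t)\le\sum_{t<n}\sigma(\rho_\phi-\rho_{\psi_t})+\sum_{t<n}e_t+D\cdot\#\{\text{phases}\}.\tag{6}$$

**The covering bound.** We test and discard candidates, in the spirit of Azar et al. (2013). Take one representative from each of $N=N(\delta)$ cells, and list them in decreasing order of $\sigma\rho$. Move to the next candidate once the errors over the $j$ steps of the current phase sum to more than
$$L\delta j+L\sqrt{j\log T}.$$
The last candidate is kept forever.

While the representative of $\phi$'s cell is in use, (S2) gives $\mathbb E_te_t\le L\delta$. Each $e_t$ has conditional range at most $L$. By the Azuma–Hoeffding inequality and a union bound over $j\le T$, this representative crosses its threshold before time $T$ with probability at most $T\cdot T^{-2}$.

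Off that event, (4) gives $\sigma(\rho_\phi-\rho_{\psi_t})\le L\delta$ throughout. Each phase overshoots its threshold by at most $L$. By Cauchy–Schwarz over the phases, (6) is at most
$$2L\delta n+L\sqrt{Nn\log T}+2NL.$$
The exceptional event contributes at most $n/T\le1$ to the expectation. If $N\le H$, then $N\le\sqrt{NH}$ and we obtain the covering term of $R$. If $N>H$, that term exceeds $H$ and the bound is trivial.

**The dimension bound.** We run value-targeted regression with rare switching inside the spliced process. The kernels form a bounded spanning subset of a $d$-dimensional space. Choose $\phi_1,\dots,\phi_d$ whose absolute determinant is at least half the supremum (Awerbuch and Kleinberg, 2008). Cramer's rule gives $P_\psi=\sum_j\theta_j(\psi)P_{\phi_j}$ with $\theta(\psi)\in[-2,2]^d$ for every $\psi$. This also shows that $N(\delta)\le\lceil4d/\delta\rceil^d$.

Define features $z_t\in[0,1]^d$, which are functions of $h_t$, by
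$$z_{t,j}=L^{-1}\,\mathbb E_{P_{\phi_j|\psi_t}}[r+u_{\psi_t}(s')].$$
By (S3) and (S2),
$$\mathbb E_ty_t=L\langle\theta(\phi),z_t\rangle,\qquad\hat y_t=L\langle\theta(\psi_t),z_t\rangle.$$
Put $M_t=I+\sum_{i<t}z_iz_i^\top$, $\hat\theta_t=M_t^{-1}\sum_{i<t}z_iy_i/L$ and $\ell=\log(1+T)$. Since $\operatorname{tr}M_T\le d(1+T)$, we have $\log\det M_T\le d\ell$.

We use Theorem 2 of Abbasi-Yadkori et al. (2011). For predictable features and conditionally $\frac12$-sub-Gaussian noise, it states that with probability at least $1-1/T$, for all $t$,
$$\|\theta(\phi)-\hat\theta_t\|_{M_t}\le\tfrac12\sqrt{\log\det M_t+2\log T}+\|\theta(\phi)\|_2.$$
It applies because $y_t/L\in[0,1]$. Call this event $\mathcal E$. For $t\le T$, the right side is less than $3\sqrt{d\ell}$.

Start a new phase whenever $\det M_t$ exceeds twice its value at the start of the current phase. There are at most $3d\ell$ phases before time $T$. Fix a countable set of hypotheses whose pairs $(\theta,\rho)$ are dense among all such pairs. At a phase start $t'$, consider its members with $\|\theta(\psi)-\hat\theta_{t'}\|_{M_{t'}}<3\sqrt{d\ell}$. Choose the first whose $\sigma\rho_\psi$ is within $1/T$ of their supremum, or a fixed default if there are none. On $\mathcal E$, this gives $\sigma(\rho_\phi-\rho_{\psi_t})\le1/T$.

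Within a phase, $M_t\succeq M_{t'}$ and $\det M_t\le2\det M_{t'}$, so $M_t\preceq2M_{t'}$. On $\mathcal E$, therefore,
$$|\mathbb E_te_t|\le6L\sqrt{2d\ell}\,\min\{1,\|z_t\|_{M_t^{-1}}\}.$$
Moreover,
$$\sum_{t<T}\min\{1,\|z_t\|^2_{M_t^{-1}}\}\le2\sum_{t<T}\log\big(1+\|z_t\|^2_{M_t^{-1}}\big)=2\log\det M_T\le2d\ell.$$
Hence $\sum_{t<n}|\mathbb E_te_t|\le12Ld\ell\sqrt n$ on $\mathcal E$. Take expectations in (6), replacing $e_t$ by $\mathbb E_te_t$. The complement of $\mathcal E$ contributes at most $1+L$ to the first two sums. The total is $O(Ld\ell\sqrt n)$, which completes the proof of (5).

**Comparison with the Bayes-optimal value.** The proof of (5) used only (S2) and (S3). Both remain true if $P_{\phi|\psi}$ is replaced by $P_\phi$. With this replacement and $\sigma=+1$, the rules above are policies in the real environment, so $J^\star_{\rm Bayes}\ge H\bar\rho(\mu)-R$. Together with (3) and the first claim, this proves the second claim. ∎

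### A.3 Proof of Proposition 3.2

We add listening actions to the standard hypercube bandit (Lattimore and Szepesvári, 2020, Chapter 24). Let $\phi$ be uniform on $\{\pm1\}^n$, let the states be $\pm1$, and put $\delta=1/(8\sqrt H)$, so that $n\delta\le1/4$. Pulling $a\in\{\pm1\}^n$ pays Bernoulli$(\frac12+\delta\langle\phi,a\rangle)$ and leads to state $+1$. Listening to coordinate $j$ pays $0$ and leads to state $\phi_j$.

The kernels are affine in $\phi$, the gain is $\rho=\frac12+n\delta$, and the bias is zero. Listening to every coordinate first shows that $J^\star_{\rm Bayes}\ge H\rho-n$.

Let $Q^\circ$ be the Bayes-optimal $Q$-function of an agent that cannot see states. Put $Q(h,a)=Q^\circ(h,a)+\xi(h)$, where $\xi(h)=\epsilon$ if $h$ ends with reward $1$ from a pull whose two targets tie under $Q^\circ$, and $\xi(h)=0$ otherwise. The targets of $Q$ reveal every reward and no state. Its Bellman posterior is thus the posterior of the state-blind agent, and its residual is $|\xi(h)-\gamma\mathbb E\xi(h')|\le\epsilon$. Both $V(s_0)$ and the return of any greedy policy equal the state-blind optimum.

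A state-blind agent gains nothing by listening, so assume it only pulls. Flipping $\phi_j$ changes the law of each reward by KL divergence at most $(2\delta)^2/(3/16)=1/(3H)$. By the chain rule and Pinsker's inequality,
$$\Pr(a_{t,j}\ne\phi_j)\ge\tfrac12\Big(1-\sqrt{t/(6H)}\Big).$$
Each wrong coordinate costs $2\delta$, and $\sum_t\gamma^t\sqrt t\le H^{3/2}$. Therefore
$$H\rho-V(s_0)\ge n\delta H(1-1/\sqrt6)\ge n\sqrt H/16.\qquad∎$$

### A.4 Regret Is Bounded by Pessimism

Fix an $\epsilon$-solution, a greedy policy $\pi$, and a measurable set $C$ with $\mu(C)>0$ and diameter at most $\delta=H^{-2}$. Write $\nu_t=\nu_{h_t}$ and $\bar\rho_t=\bar\rho(\nu_t)$.

Let $\hat{\mathbb E}$ refer to the process that follows $\pi$ and draws $x_t$ from $\int P_\psi(s_t,a_t)\,\nu_t(d\psi\mid C)$. Let $\hat{\mathbb E}_t$ condition on $(h_t,a_t)$. If $C$ is a single hypothesis, this is the real process under that hypothesis. The predicted and actual densities of the target are
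$$p_t=\int\bar f_\psi\,\nu_t(d\psi),\qquad\hat p_t=\int\bar f_\psi\,\nu_t(d\psi\mid C).$$
Put $\mathrm{KL}_t=\mathrm{KL}(\hat p_t\,\|\,p_t)$.

**Lemma A.2.** *We have $\hat{\mathbb E}\sum_t\mathrm{KL}_t\le\log(1/\mu(C))$. Also, for every bounded measurable $G\ge0$ and every $t$,*
$$\hat{\mathbb E}\,\frac{\int G\,d\nu_t}{\nu_t(C)}\le\frac{\int G\,d\mu}{\mu(C)}.\tag{7}$$

*Proof.* The update gives $\nu_{t+1}(C)=\nu_t(C)\,\hat p_t(b_t)/p_t(b_t)$. This is almost surely positive, so the process is well defined. The increment of $\log\nu_t(C)$ has conditional mean $\mathrm{KL}_t$, and its negative part has mean at most $1$. Since $\log\nu_t(C)\le0$, all terms are integrable, and telescoping gives the first claim.

The ratio in (7) at time $t+1$ equals
$$\frac{\int G(\psi)\bar f_\psi(b_t)\,\nu_t(d\psi)}{\nu_t(C)\,\hat p_t(b_t)}.$$
Integrating against $\hat p_t$ gives at most the ratio at time $t$. ∎

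The next proof offsets a change of measure against a conditional variance, as is done in second-order regret analyses (Wang et al., 2025). Theorem 3.1 supplies a bounded potential to which this can be applied.

**Lemma A.3.** *For $\phi\in C$, let $\mathrm{Pess}(\phi)=\hat{\mathbb E}\sum_t\gamma^t(\rho_\phi-\bar\rho_{t+1})_+$. For every $\kappa\in(0,1]$,*
$$H\rho_\phi-J^\pi(\phi)\le(1+\kappa)\,\mathrm{Pess}(\phi)+\frac{48R}\kappa\Big(1+\log\frac1{\mu(C)}\Big).$$

*Proof.* We may assume $R\le H$, since otherwise the claim is trivial. Put $U_t=V(h_t)-H\bar\rho_t$, so that $|U_t|\le R$ by Theorem 3.1. Consider
$$g_t=b_t-H\bar\rho_{t+1}=r_t-\bar\rho_{t+1}+\gamma U_{t+1}.$$
The first expression shows that, given $(h_t,a_t)$, the variable $g_t$ is a function of the target alone. The second shows that $|g_t|\le R+1$.

Under $p_t$, the mean of $\bar\rho_{t+1}$ is $\bar\rho_t$, and the mean of $b_t$ is $V(h_t)+\epsilon_t$ with $|\epsilon_t|\le\epsilon$. Hence $\zeta_t=g_t-U_t-\epsilon_t$ has mean zero under $p_t$, and $|\zeta_t|\le4R$.

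Let $\eta=\kappa/(24R)$. Jensen's inequality, applied to $(1-\eta\zeta_t)p_t/\hat p_t$, gives $\hat{\mathbb E}_t\log(1-\eta\zeta_t)\le\mathrm{KL}_t$. Since $\log(1-z)\ge-z-z^2$ for $|z|\le\frac12$,
$$\hat{\mathbb E}_t\zeta_t\ge-\eta\,\hat{\mathbb E}_t\zeta_t^2-\mathrm{KL}_t/\eta.\tag{8}$$

Write $u=u_\phi$, and define
$$\begin{aligned}W_t&=U_t-u(s_t)+2R\in[0,3R],\\ \Delta_t&=\rho_\phi+u(s_t)-r_t-u(s_{t+1})+L\delta,\\ q_t&=\rho_\phi-\bar\rho_{t+1}+L\delta-\epsilon_t+\big(2R-u(s_{t+1})\big)/H.\end{aligned}$$
Substitution gives
$$X_t:=\gamma W_{t+1}-W_t=\zeta_t+\Delta_t-q_t.$$
We need three estimates.

- The law of $x_t$ is within total variation $\delta$ of $P_\phi(s_t,a_t)$, so (1) gives $\hat{\mathbb E}_t\Delta_t\ge0$.
- Both $L\delta$ and $\epsilon$ are at most $R/H$, so $q_t\le(\rho_\phi-\bar\rho_{t+1})_++4R/H$.
- We have $|\Delta_t-q_t|=|\bar\rho_{t+1}-r_t+u(s_t)-\gamma u(s_{t+1})+\epsilon_t-2R/H|\le4L$. Thus $X_t^2\ge\zeta_t^2/2-16L^2$.

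Let $F(w)=w+4\eta w^2$. On $[0,3R]$ we have $1\le F'\le1+\kappa\le2$ and $F(\gamma w)\le\gamma F(w)$. Therefore
$$\gamma F(W_{t+1})-F(W_t)\ge F'(W_t)X_t+4\eta X_t^2.$$
Take conditional expectations and apply (8) and the three estimates. The terms $\pm2\eta\hat{\mathbb E}_t\zeta_t^2$ cancel, leaving
$$\hat{\mathbb E}_t\big[\gamma F(W_{t+1})-F(W_t)\big]\ge\hat{\mathbb E}_t\Delta_t-(1+\kappa)\hat{\mathbb E}_t(\rho_\phi-\bar\rho_{t+1})_+-\frac{8R}H-\frac{2\,\mathrm{KL}_t}\eta-64\eta L^2.$$
Multiply by $\gamma^t$, take expectations and sum. The left side telescopes to $-F(W_0)\le0$. By Lemma A.2 and $L^2H\le R^2$,
$$\hat{\mathbb E}\sum_t\gamma^t\Delta_t\le(1+\kappa)\,\mathrm{Pess}(\phi)+\frac{48R}\kappa\log\frac1{\mu(C)}+11R.$$

By (2), $\sum_t\gamma^t(\rho_\phi-r_t)\le\sum_t\gamma^t\Delta_t+D$. Finally, the law of $r_t$ in this process is within total variation $(t+1)\delta$ of its law under $\phi$. The two expected returns therefore differ by at most $\delta H^2=1$. As $D+1\le R$, the claim follows. ∎

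### A.5 Proof of Theorem 3.4(a)

Partition $\Phi$ into $N(H^{-2})$ cells of diameter at most $\delta=H^{-2}$. Take $\phi$ in a cell $C$ of positive mass, and take $\tau\ge0$. Put $\Gamma(\psi)=(\rho_\phi-\rho_\psi)_+$ and $G=(\sqrt\Gamma-\tau)_+^2$.

On $C$ we have $\Gamma\le L\delta$ by (4). If $\nu_t(C)<1$, then Cauchy–Schwarz gives
$$\Gamma\le(\tau+\sqrt G)^2\le\frac{\tau^2}{1-\nu_t(C)}+\frac G{\nu_t(C)}.$$
Integrate the first bound over $C$ and the second over its complement. Whether or not $\nu_t(C)<1$, we obtain
$$(\rho_\phi-\bar\rho_t)_+\le\int\Gamma\,d\nu_t\le L\delta+\tau^2+\frac{\int G\,d\nu_t}{\nu_t(C)}.$$
Apply (7), use $\mu(C)\ge\mu\{\phi\}$, and optimise over $\tau$. This gives $\mathrm{Pess}(\phi)\le H\,\mathrm{loss}(\phi)+L/H$.

Now average Lemma A.3 over $\phi\sim\mu$. The entropy of the partition is at most $\log N(H^{-2})$. With (3),
$$\mathrm{Gap}(\pi)\le(1+\kappa)H\mathcal P+50R\Lambda/\kappa.$$
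Taking $\kappa=\min\{1,\sqrt{50R\Lambda/(H\mathcal P)}\}$ proves the claim. ∎

### A.6 Proof of Theorem 3.4(b)

We first solve the equation in the absorbing state $\top$, where every action pays Bernoulli$(\rho_\phi)$.

**Lemma A.4.** *Every exact solution has $V(h)=H\bar\rho(\nu_h)$ at $\top$. Conversely, from any belief on arrival at $\top$, the equation has an exact solution on all later histories.*

*Proof.* Under the predictive law, the reward and the next posterior mean gain both have mean $\bar\rho(\nu_h)$. So the bounded function $U(h)=V(h)-H\bar\rho(\nu_h)$ satisfies $U(h)=\gamma\max_a\mathbb E\,U(h')$ at $\top$, and must vanish there.

Conversely, condition the belief on every reward, leaving it unchanged after an impossible one, and set $Q=H\bar\rho(\nu)$. The posterior mean gain after reward $1$ is at least that after reward $0$. The two targets therefore differ, so this belief is the Bellman posterior. The mean target is $\bar\rho(\nu)+\gamma H\bar\rho(\nu)=H\bar\rho(\nu)$. ∎

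**One experiment for each truth.** Take a finite partition $(C_i)$ of $\Phi$, merging any null cells into a cell of positive mass. Let $\mu_i$ and $\rho_i$ be the mass and mean gain of $C_i$. Let $\mathrm{loss}_i$ and $\mathcal P'$ be the quantities of Definition 3.3 for this finite prior.

For each $i$ we define an experiment that emits a label. Put $\Gamma_j=(\rho_i-\rho_j)_+$. If some $\Gamma_j$ is positive, choose $\tau>0$, by continuity, so that the weights
$$w_j=\mu_j\big(\sqrt{\Gamma_j}/\tau-1\big)_+$$
sum to $\mu_i$. Hypotheses in $C_j$, for $j\ne i$, emit label $j$. Hypotheses in $C_i$ emit label $j$ with probability $w_j/\mu_i$.

Let the *wage* $v$ be the posterior mean gain given the label. For a label $j$ with $w_j>0$,
$$\rho_i-v=\frac{\mu_j\Gamma_j}{\mu_j+w_j}=\tau\sqrt{\Gamma_j}.$$
Hence
$$\mu_i\,\mathbb E[\rho_i-v\mid C_i]=\sum_jw_j\tau\sqrt{\Gamma_j}=\mu_i\tau^2+\sum_j\mu_j\big(\sqrt{\Gamma_j}-\tau\big)_+^2\ge\mu_i\,\mathrm{loss}_i.\tag{9}$$
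If every $\Gamma_j$ is zero, let the label be the index of the true cell. Both ends of (9) are then zero. In either case, $\mathbb E[\rho_\phi\mid v]=v$ by the tower rule.

**The MDP.** The actions are *stay* and *leave*, and they differ only in the states $[i,v]$ below.

- The state $s_0$ pays $0$ and leads to $[i]$, where $\phi\in C_i$.
- The state $[i]$ pays $0$, runs experiment $i$, and leads to $[i,v]$, where $v$ is the resulting wage.
- In $[i,v]$, *leave* pays $0$ and leads to $\top$. *Stay* pays $v$, and remains in $[i,v]$ if $\phi\in C_i$ and $v\le\rho_\phi$. Otherwise it leads to $\top$.

To check (1), set $u_\phi(\top)=0$. Set $u_\phi([i,v])=-\rho_\phi$ if *stay* remains there under $\phi$, and $v-\rho_\phi$ otherwise. Set $u_\phi=-\rho_\phi+\mathbb E\,u_\phi(s')$ at the earlier states. These values lie in $[-3,1]$, so after a shift $D=4$.

**The solution.** Take the belief to be $\mu$ at $s_0$ and at $[i]$. At $[i,v]$, take it to be the posterior given wage $v$ in experiment $i$. Leave it unchanged on arrival at $\top$, and continue by Lemma A.4. At histories ending in the other states, set
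$$Q(s_0,\cdot)=\gamma^2H\bar\rho(\mu),\qquad Q([i],\cdot)=\gamma H\bar\rho(\mu),$$
$$Q([i,v],\text{stay})=Hv,\qquad Q([i,v],\text{leave})=\gamma Hv.$$

At $s_0$, every outcome has target $\gamma^2H\bar\rho(\mu)$, so the belief does not move. At $[i]$, the target is $\gamma Hv$, which reveals exactly $v$ and has predictive mean $\gamma H\bar\rho(\mu)$. At $[i,v]$, every outcome of *stay* has target $v+\gamma Hv=Hv$, and *leave* has target $\gamma Hv$. So these beliefs are the Bellman posteriors, and $Q$ is an exact solution.

**The return.** A hypothesis $\phi\in C_i$ leads to some state $[i,v]$. If $v>0$, a greedy policy stays. It then either earns $v$ forever, or earns $v$ once and $\rho_\phi<v$ per step afterwards. If $v=0$, then $\rho_\phi=0$ almost surely. In all cases the expected return is at most $Hv$.

By (9), $J^\pi_{\rm Bayes}\le H(\bar\rho(\mu)-\mathcal P')$. Always leaving earns $\gamma^3H\bar\rho(\mu)\ge H\bar\rho(\mu)-3$. Hence $\mathrm{Gap}(\pi)\ge H\mathcal P'-3$. For finite $\Phi$, singleton cells give $\mathcal P'=\mathcal P$.

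**General priors.** Take increasingly fine finite partitions that separate points, and on whose cells the oscillation of $\rho$ tends to zero uniformly. For almost every $\phi$, the masses of its cells are positive and decrease to $\mu\{\phi\}$. The integrals in Definition 3.3 for the finite priors converge, uniformly in $\tau\in[0,1]$, to the integral $I(\tau)$ for $\mu$.

Choose minimisers $\tau_n\in[0,1]$ for the finite priors, and consider any subsequence along which $\tau_n\to\tau$. The corresponding losses have lower limit at least $\tau^2+I(\tau)/\mu\{\phi\}$. This follows from convergence if $I(\tau)>0$, and from nonnegativity if $I(\tau)=0$. Hence the full sequence of losses has lower limit at least $\mathrm{loss}(\phi)$. Fatou's lemma gives $\liminf\mathcal P'\ge\mathcal P$, so a fine enough partition has $\mathcal P'\ge\mathcal P-\alpha$. ∎

Corollary 3.5 follows because $R\Lambda=o(H)$ when $N(\delta)$ is polynomial, and the problems just constructed have $d<\infty$. For its last claim, use $\mathcal P=0$ and $\Lambda=O(d\log(dH))$.

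### A.7 Proof of Theorem 4.1

Apply Section A.4 with prior $\mu_\lambda$ and the partition of Section A.5. For $\phi$ in a cell $C$ of positive mass, we have $\mu_\lambda(C)\ge e^{-\lambda}\mu(C)$. Take $G(\psi)=e^{\lambda(\rho_\phi-\rho_\psi)}$. By Jensen's inequality, (7) and (4),
$$\hat{\mathbb E}\,e^{\lambda(\rho_\phi-\bar\rho_t)}\le\hat{\mathbb E}\int G\,d\nu_t\le\frac{\int G\,d\mu_\lambda}{\mu_\lambda(C)}=\frac{e^{\lambda\rho_\phi}}{\int_Ce^{\lambda\rho_\psi}\mu(d\psi)}\le\frac{e^{\lambda L\delta}}{\mu(C)}.$$
Using $e^{z_+}\le1+e^z$ and Jensen's inequality again,
$$\mathrm{Pess}(\phi)\le\frac LH+\frac H\lambda\Big(1+\log\frac1{\mu(C)}\Big).$$
Insert this in Lemma A.3 with $\kappa=1$, average over $\phi\sim\mu$, and use (3). This proves the first bound. The stated choice of $\lambda$ makes it $O(\sqrt{HR\Lambda})$ when $R\Lambda\le H$. Otherwise $\mathrm{Gap}(\pi)\le H\le\sqrt{HR\Lambda}$.

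For the last claim, take $C=\{\phi\}$ and $G(\psi)=\mathbf 1\{\rho_\psi<\rho_\phi\}$. Then (7) gives $\mathrm{Pess}(\phi)\le He^{-\lambda g}/\mu\{\phi\}$, whose $\mu$-average is at most $KHe^{-\lambda g}=1$. Lemma A.3 now yields
$$\mathrm{Gap}(\pi)\le D+2+48R(1+\log K+\lambda)=O(R\lambda).\qquad∎$$

### A.8 Proof of Proposition 5.1

Assumption 2.1 holds with $D=1$. Up to shifts, the biases at the states $(1,2,\top)$ are $(0,0,0)$, $(-\frac12,-\frac12,0)$, $(1,\frac12,0)$ and $(\frac12,1,0)$ for $\phi=11,00,10,01$ respectively.

Let $Q$ be an exact solution. Since $\sup Q\le1+\gamma\sup Q$, we have $Q\le H$. By Lemma A.4,
$$Q(h,\text{leave})=\nu_h\{11\}+\gamma H\bar\rho(\nu_h).$$
In particular, $V=H$ whenever the belief is concentrated on $11$.

Consider state $2$ with belief uniform on $\{11,10\}$. *Leave* has value $H/2$. If the two targets of *stay* differ, they reveal $\phi$, and their mean is $\frac12+\gamma(H+0)/2=H/2$. If they coincide, the belief is unchanged, and the target on reaching $\top$ is again $H/2$. So $V=H/2$ in either case. The same holds in state $1$ with belief uniform on $\{11,01\}$.

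Now consider state $k$ with the uniform belief. If the targets of *stay* differed, they would reveal $\phi_k$. Both continuations would then have value $H/2$, by the previous paragraph and Lemma A.4, which is a contradiction. So the targets coincide, the belief remains uniform, and
$$Q(h,\text{stay})=H/2>H/2-1/4=Q(h,\text{leave}).$$

By induction, a greedy policy always stays. Its returns under $11,00,10,01$ are $H/2$, $H-\frac12$, $(1+\gamma)/2$ and $\frac12$, so $J^\pi_{\rm Bayes}\le3H/8+1/4$. Leaving at once, together with (3), gives $H/2-1/4\le J^\star_{\rm Bayes}\le H/2+1$. Both bounds follow.

For existence, use the displayed values at all histories ending in state $1$ or $2$, and Lemma A.4 at $\top$. Keep the belief uniform after *stay*, and condition on the reward after *leave*. Both targets of *stay* are then $H/2$. The targets of *leave* are $H$ and $\gamma H/3$, which are distinct and have mean $H/2-1/4$. ∎

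### A.9 Proof of Proposition 5.2

Assumption 2.1 is checked as in Section A.6. As $I$ ranges over half-lines and the whole real line, $\mathbb E[\rho_\phi\mid y\in I]$ takes every value in $(\rho_0,\rho_1)$. Choose $I$ so that it equals $v$.

For $y\in I$, take the belief $\mu(\cdot\mid y\in I)$ and continue as at the state $[i,v]$ of Section A.6. The value is $Hv$, and *stay* is strictly greedy.

If $I\ne\mathbb R$, take the belief $\nu'=\mu(\cdot\mid y\notin I)$ for $y\notin I$. Its mean gain differs from $v$. There, let *stay* reveal $\phi$, and continue with the optimal $Q$-function of that hypothesis. This continuation solves the equation because a point-mass belief never moves. The revelation is consistent because the two targets of *stay* are
$$v+\gamma\max\{Hv,\gamma H\rho_1\}>v+\gamma H\rho_0.$$
After *leave*, use Lemma A.4. Setting $Q$ equal to the mean target gives a value at $y\notin I$ that is constant in $y$ and within $1$ of $H\bar\rho(\nu')$.

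For $H>1/|v-\bar\rho(\nu')|$, this value differs from $Hv$. The first target then reveals exactly whether $y\in I$, as required. Defining $Q(s_0,\cdot)$ as its mean completes an exact solution.

If $\phi=1$ and $y\in I$, a greedy policy earns at most $Hv$. In all other cases its conditional expected return is at most $H\rho_\phi+1$. Always leaving earns at least $H\bar\rho(\mu)-2$. The claim follows with $c=\Pr(\phi=1,\ y\in I)\,(\rho_1-v)>0$. ∎
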